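# Cycles and stationary crosses of the TT-cross iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating cross algorithm for a matrix never decreases the volume of the intersection submatrix, and it can always be brought to a stationary cross. We ask whether the fixed-rank TT-cross iteration also has a stationary cross to converge to. It need not. If $r\ge2$ and the maxvol tolerance $K\ge1$ satisfies $K^2(K-1)<r-1$, an open set of three-dimensional tensors has no stationary cross of rank $r$. For Gaussian tensor trains with ranks $R>r\ge2$ and mode size at least $R^2$, and for $K\le1.2$, the probability that one exists decays exponentially in the dimensionality $d$. For $r=2$ and $K=1$, on explicit trains of bounded ranks, the iteration can have a period exponential in $d$, and deciding whether it becomes stationary is PSPACE-complete.

On the positive side, a stationary cross always exists for some tolerance depending only on $r$ and $d$. One can take $r^{O(1)}$ when $d=3$, and $2d-2$ when $r=2$. If nestedness is required on one side only, a small change makes the iteration terminate for almost every tensor.

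*Keywords:* tensor trains, cross approximation, maximal volume, nested index sets, alternating iterations.

## 1. Introduction

Cross methods approximate a large array from a few of its entries, and their success depends on where the entries are taken. For a matrix, the standard search alternates between rows and columns [13]. With the columns fixed, the *maxvol* procedure [4] exchanges rows until all interpolation coefficients are at most a tolerance $K\ge1$ in modulus. Then rows and columns change roles. Every exchange increases the modulus of the same determinant, so the search terminates.

Oseledets and Tyrtyshnikov [9] carried this search over to tensor trains (TT). They assign a row set and a column set to each of the $d-1$ unfolding matrices, and update the sets in forward and backward sweeps until two successive approximations agree. Now there are $d-1$ determinants, and nestedness ties them together. Improving the rows of one unfolding can remove rows that the next unfolding needs.

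This leads to the question of the present paper. *Does every tensor have a cross that the sweeps can leave unchanged, and what can the sweeps do when it does not?*

The theory known to us concerns accuracy on prescribed or suitably chosen index sets [6,10,11,12]. The closest work is that of Savostyanov [12]. He constructs maximum-volume sets nested on one side, and proves that nestedness on both sides gives interpolation. He also remarks that combining two independent one-sided passes need not give maximum-volume intersections. This leaves open whether repeated sweeps, or any other choice, can reconcile the two sides. His greedy algorithm, developed further in [1], keeps all earlier pivots and increases the ranks. We know of no earlier convergence theorem or counterexample for the fixed-rank iteration outside the exact low-rank case.

Our main result is that for $r\ge2$ and $K^2(K-1)<r-1$ the two sides can be irreconcilable. The obstruction is stable under perturbations and involves only three adjacent carriages. It therefore occurs with high probability in long Gaussian trains whose ranks are underestimated, provided the modes are large enough and $K$ is near 1 (Section 3). In Section 4 we show that rank-two sweeps with $K=1$ can perform any computation in linear space. Section 5 bounds the tolerance that guarantees a stationary cross, and Section 6 gives a terminating variant.

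The constructions are guided by game theory. The matrix algorithm is a best-response process with a potential [7], whereas our basic example is a game of matching pennies. PSPACE-completeness is known for other best-response processes [2].

All tensors are real. We write $[n]=\{1,\dots,n\}$ and treat multi-indices as words, so that $pq$ denotes concatenation. The unfolding $A_k$ has the first $k$ indices as its row index, and we call this place in the train *bond* $k$.

## 2. Nested crosses and the alternating iteration

Let $\mathbf A$ have size $n_1\times\dots\times n_d$ with $n_1,n_d\ge r$. A *cross of rank $r$* consists of $r$-element sets
$$
\mathcal I_k\subset\mathcal I_{k-1}\times[n_k],\qquad \mathcal J_k\subset[n_{k+1}]\times\mathcal J_{k+1},\qquad 1\le k\le d-1,
$$
where $\mathcal I_0$ and $\mathcal J_d$ contain only the empty word. Thus a cross is nested on both sides. Put
$$
\widehat A_k=A(\mathcal I_k,\mathcal J_k),\quad C_k=A(\mathcal I_{k-1}\times[n_k],\mathcal J_k),\quad D_k=A(\mathcal I_k,[n_{k+1}]\times\mathcal J_{k+1}).
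$$
The cross is *nonsingular* if all $\widehat A_k$ are nonsingular. Its *interpolant*
$$
T(i_1,\dots,i_d)=A(i_1,\mathcal J_1)\widehat A_1^{-1}A(\mathcal I_1,i_2,\mathcal J_2)\cdots\widehat A_{d-1}^{-1}A(\mathcal I_{d-1},i_d) \tag{1}
$$
then agrees with $\mathbf A$ on all entries of all $C_k$ and $D_k$ [12, Theorem 4].

We call $\mathcal I_k$ *$K$-dominant* if every row of $C_k$ is a combination of the rows $\mathcal I_k$ with coefficients of modulus at most $K$. Dominance of $\mathcal J_k$ is defined in the same way by the columns of $D_k$. A cross is $K$-dominant if all its sets are. For a nonsingular cross, this means that the entries of $C_k\widehat A_k^{-1}$ and $\widehat A_k^{-1}D_k$ are bounded by $K$.

Applying maxvol to the orthogonal factor of $C_k$, as in [9], gives a $K$-dominant set even when $C_k$ is rank deficient. The iteration of [9] is therefore an instance of the following scheme (cf. [1, Algorithm 3]).

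**Algorithm 1.** TT-cross iteration.

**Require:** $\mathbf A$, rank $r$, tolerance $K\ge1$, nested initial sets $\mathcal J_k$.

1. *Forward sweep:* for $k=1,\dots,d-1$, choose a $K$-dominant $\mathcal I_k\subset\mathcal I_{k-1}\times[n_k]$.
2. *Backward sweep:* for $k=d-1,\dots,1$, choose a $K$-dominant $\mathcal J_k\subset[n_{k+1}]\times\mathcal J_{k+1}$.
3. Repeat.

A *run* is any sequence of crosses, one after each sweep, that this scheme permits. Initial sets that are not nested become nested after two sweeps. A cross is *stationary*, meaning that both sweeps can leave it unchanged, exactly when it is $K$-dominant.

The stopping test of [9] compares interpolants. The next lemma relates it to the index sets.

**Lemma 2.1.** *If two consecutive crosses of a run are nonsingular and have the same interpolant, then the later cross is $K$-dominant.*

**Proof.** By symmetry, let the crosses be $(\mathcal I,\mathcal J)$ and $(\mathcal I,\mathcal J')$, with interpolant $\mathbf T$. The sets $\mathcal J'_k$ are dominant by construction. The sets $\mathcal I_k$ were dominant for $\mathcal J_k$, and the row relations expressing this hold for $\mathbf T$ on the columns $\mathcal J_k$. These columns span the column space of $T_k$, since its rank is at most $r$ and $\widehat A_k$ is nonsingular. Hence the same relations hold on the columns $\mathcal J'_k$, where the entries involved again agree with $\mathbf A$. □

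**Lemma 2.2.** *The tensors of a given size that have a $K$-dominant cross of rank $r$ form a closed set.*

**Proof.** From a convergent sequence of such tensors, take a subsequence on which the cross is constant and the coefficients converge. □

## 3. Tensors without a stationary cross

### 3.1. Three dimensions

**Theorem 3.1.** *Let $R>r\ge2$, $n\ge2$, $K\ge1$ and $K^2(K-1)<r-1$. Then a nonempty open set of $R\times n\times R$ tensors has no $K$-dominant cross of rank $r$.*

**Proof.** By Lemma 2.2, one tensor is enough. We construct it so that $r-1$ indices at each end are forced, while the remaining index carries a sign. The first bond will require the two signs to agree, and the second will require them to differ.

Put $m=r-1$. Choose $\varepsilon,\gamma>0$ so that, with $\theta=m\varepsilon\gamma$,
$$
2K\varepsilon<1,\qquad K\gamma<1-\theta,\qquad K(1-\theta)<1+\theta. \tag{2}
$$
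For $0<\theta<1$, the last inequality says that $\theta/(1-\theta)>(K-1)/2$. The first two can be met whenever $\theta/(1-\theta)<m/(2K^2)$. So the hypothesis permits this choice.

Call the indices $1,\dots,m$ *basic* and the indices $m+1,\dots,R$ *signed*. Let $h$ and $g$ be their respective indicator vectors. Let $\chi$ vanish on the basic indices and equal $\pm1$ on the signed ones, with both signs present. Set
$$
U=\begin{bmatrix}I_m\\V\end{bmatrix},\qquad P=\beta UU^\top,\qquad M=\chi\chi^\top+\gamma(gh^\top-hg^\top).
$$
Here $V$ has all minors nonzero and all entries within $\eta$ of $\varepsilon$. In particular, any $m$ rows of $U$ are independent. For signed $s$, put
$$
\nu_s=e_s-\sum_{j\le m}V(s,j)e_j,\qquad \theta_s=\gamma\sum_{j\le m}V(s,j).
$$
Take $\eta$ so small that $2K(\varepsilon+\eta)<1$ and $2rK\eta<1$, and that the last two inequalities in (2) hold with each occurrence of $\theta$ replaced by any $\theta_s$.

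Every $\nu$ with $\nu^\top U=0$ equals $\sum_{s>m}\nu(s)\nu_s$. For basic $l$ and signed $s,t$, we have
$$
\begin{aligned}
\nu_s^\top Me_l&=\gamma,&\qquad \nu_s^\top Me_t&=\chi_s\chi_t+\theta_s,\\
e_l^\top M\nu_t&=-\gamma,& e_s^\top M\nu_t&=\chi_s\chi_t-\theta_t.
\end{aligned} \tag{3}
$$

Let $A(:,1,:)=P$ and $A(:,j,:)=M$ for $j\ge2$. Rows and columns taken from $P$ will be called *large*, and the others *small*. For sufficiently large $\beta$, independent of $n$, we prove four implications.

(a) *If $\mathcal J_1$ is $K$-dominant, its large columns span the range of $U$.*

The submatrix $P(\mathcal I_1,\mathcal J_2)$ of $D_1$ has rank $m$. Its $m$th singular value is at least $c\beta$, with $c>0$ independent of the sets. Suppose that the large columns in $\mathcal J_1$ have rank less than $m$. Dominance then puts this submatrix within entrywise distance $rK\max|M(i,j)|$ of a matrix of rank less than $m$. This is impossible for large $\beta$.

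(b) *If the large columns of $\mathcal J_1$ span the range of $U$ and $\mathcal I_1$ is $K$-dominant, then $\mathcal I_1=[m]\cup\{s\}$ for a signed $s$.*

Suppose that a basic index $j$ is omitted. Expanding row $j$ gives a vector $\nu$, supported on $\mathcal I_1\cup\{j\}$, with $\nu(j)=1$, all other entries bounded by $K$, and $\nu^\top U=0$. Its basic entries are $\nu(l)=-\sum_s\nu(s)V(s,l)$. They differ from one another by at most $2rK\eta<1$, so none is zero. Hence no other basic index is omitted, and $\mathcal I_1$ has exactly two signed indices. This gives $1\le2K(\varepsilon+\eta)$, a contradiction.

(c) *If $\mathcal I_1=[m]\cup\{s\}$, $\mathcal J_2=[m]\cup\{t\}$ and $\mathcal J_1$ is $K$-dominant, then $\mathcal J_1$ consists of $m$ independent large columns and a copy of $Me_t$.*

By (a), at most one column of $\mathcal J_1$ is small. Suppose that none is a copy of $Me_t$. The vector $\nu_s$ is supported on $\mathcal I_1$ and annihilates the large columns. Apply it to the expansion of $Me_t$ in $D_1$. By (3) we get $1-\theta_s\le K\gamma$, a contradiction.

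(d) *If $\mathcal J_1$ is as in (c) and $\mathcal I_1=[m]\cup\{s\}$ is $K$-dominant, then $\chi_s=\chi_t$.*

Otherwise choose $s'$ with $\chi_{s'}=\chi_t$. Expanding row $s'$ gives a vector $\nu_{s'}+a\nu_s$, with $|a|\le K$, that annihilates $Me_t$. By (3), $1+\theta_{s'}\le K(1-\theta_s)$, again a contradiction.

The transposed arguments apply at the second bond. They use the second line of (3), where $\theta_t$ has the opposite sign. The transposed version of (d) therefore gives $\chi_t=-\chi_s$. A $K$-dominant cross would satisfy both conclusions, so none exists. □

For $r=2$ and $K\le5/4$, an example is the $3\times2\times3$ tensor with slices
$$
\begin{bmatrix}96&24&24\\24&6&6\\24&6&6\end{bmatrix},\qquad
\begin{bmatrix}0&-1&-1\\1&2&-2\\1&-2&2\end{bmatrix}.
$$
Up to a factor 2, this is the construction with $\varepsilon=1/4$ and $\gamma=1/2$. Step (a) holds because $6>2\cdot2K$. After the first sweeps, the signs cycle through $(+,+)$, $(+,-)$, $(-,-)$, $(-,+)$. The pair of volumes alternates between $(216,168)$ and $(168,216)$.

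Closeness to low rank in the Frobenius norm does not rescue the stopping test.

**Corollary 3.1.** *Let $r\ge3$, $K\ge1$ and $K^2(K-1)<r-1$. There is $\delta>0$ with the following property. There are three-dimensional tensors at arbitrarily small relative Frobenius distance from tensors of TT ranks at most 3, for which, in every run and from the fourth sweep on, the crosses are nonsingular and consecutive interpolants satisfy*
$$
\|\mathbf T'-\mathbf T\|_F\ge\delta\|\mathbf T'\|_F .
$$

**Proof.** Use the tensor above with $R=r+1$, and let $n$ grow. Replacing $P$ by zero gives TT ranks equal to $\operatorname{rank}M\le3$, with relative change $O(n^{-1/2})$.

Apply (a)–(c) and their transposes in the order of the updates. From the second sweep on, $\mathcal J_2=[m]\cup\{t\}$. From the third on, $\mathcal I_1=[m]\cup\{s\}$ and $\mathcal I_2$ has the form given by the transpose of (c). From the fourth on, $\mathcal J_1$ has the form given by (c). Both intersections are then nonsingular by (3).

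The slices of (1) are $XA(\mathcal I_1,j,\mathcal J_2)Y$, where $X=C_1\widehat A_1^{-1}$ and $Y=\widehat A_2^{-1}D_2$. Interpolation by $X$ and by $Y^\top$ reproduces the range of $U$, so the first slice is $P$. The other $n-1$ slices are equal, and their common value lies in a finite set independent of $n$. By Lemma 2.1 this value changes at every sweep. Thus $\|\mathbf T'-\mathbf T\|_F^2\ge c_1(n-1)$ and $\|\mathbf T'\|_F^2\le c_2n$, with positive constants independent of $n$. □

### 3.2. Random tensor trains

We now show that the obstruction can act inside a train, whatever the remaining carriages are.

**Theorem 3.2.** *Let $R>r\ge2$, $n\ge R^2$, $K\ge1$ and $K^4(K^2-1)<r-1$; the last condition holds whenever $K\le1.2$. Let*
$$
A(i_1,\dots,i_d)=G_1(i_1)\cdots G_d(i_d),\qquad i_k\in[n],
$$
*where all inner dimensions are $R$ and the carriage entries are independent standard Gaussians. There is $p=p(r,R,n,K)>0$ such that $\mathbf A$ has a $K$-dominant cross of rank $r$ with probability at most $(1-p)^{\lfloor(d-2)/3\rfloor}$.*

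**Proof.** Almost surely every cross is nonsingular. Indeed, for a fixed cross, $\det\widehat A_k$ is a polynomial in the carriage entries. By nestedness, we can choose the first $k$ carriages so that the products along the words of each $\mathcal I_l$, $l\le k$, are $e_1^\top,\dots,e_r^\top$. The other carriages can be chosen likewise for the right sets. Then $\widehat A_k=I$, so the polynomial is nonzero.

By Theorem 3.1, there is an $R\times n\times R$ tensor $\boldsymbol\Gamma$ with no $K^2$-dominant cross. Form a block of three carriages. The middle one is $\boldsymbol\Gamma$. The slices of each outer one run through all $R^2$ matrix units, with repetitions if necessary. We claim that no train containing an interior block sufficiently close to this one has a nonsingular $K$-dominant cross.

Suppose otherwise, and take a sequence of counterexamples whose blocks converge to this block. Number the positions of the block $k+1,k+2,k+3$. Let $v_1,\dots,v_r$ be the row vectors obtained by multiplying the carriages along $\mathcal I_k$. Let $w_1,\dots,w_r$ be the column vectors obtained along $\mathcal J_{k+3}$. Scale each family so that its largest entry has modulus 1. This does not affect dominance at the two bonds inside the block. Pass to a subsequence on which these vectors and the dominance coefficients converge, and the pattern of selections at those two bonds is constant.

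The candidate vectors $v_aG_{k+1}(i)$ tend to multiples of coordinate vectors. For every $x\in[R]$, one of the limits is $\pm e_x^\top$. Write the limits of the selected vectors as $c_\alpha e_{x_\alpha}^\top$, where $|c_\alpha|\le1$ and $1\le\alpha\le r$.

By nonsingularity, the right products along $\mathcal J_{k+1}$ are independent. The row relations thus hold on an orthonormal basis of their span. Passing to a further subsequence, we obtain an $R\times r$ matrix $Z$ with orthonormal columns such that
$$
e_x^\top Z=\sum_\alpha y_{x\alpha}c_\alpha e_{x_\alpha}^\top Z,\qquad |y_{x\alpha}|\le K,\quad x\in[R].
$$
The $r$ vectors $c_\alpha e_{x_\alpha}^\top Z$ must form a basis. Hence the $x_\alpha$ are distinct, and taking $x=x_\alpha$ shows that $|c_\alpha|\ge1/K$. By symmetry, the right products along $\mathcal J_{k+2}$ tend to vectors $c'_\alpha e_{z_\alpha}$, with distinct $z_\alpha$ and $1/K\le|c'_\alpha|\le1$.

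The selections inside the block therefore define a cross of $\boldsymbol\Gamma$, with $\mathcal I_1=\{x_\alpha\}$ and $\mathcal J_2=\{z_\alpha\}$. Pass to the limit in the four dominance conditions and remove the scalar weights. Each coefficient is multiplied by a weight or by a ratio of two weights, hence by at most $K$ in modulus. We obtain a $K^2$-dominant cross of $\boldsymbol\Gamma$, and this contradiction proves the claim.

A Gaussian block lies in the resulting neighborhood with probability $p>0$. The interior carriages contain $\lfloor(d-2)/3\rfloor$ independent blocks. □

Neither end of the range $2\le r<R$ can be extended. For $r=1$, an entry of largest modulus gives a dominant cross. For $r=R$, every interpolant almost surely equals $\mathbf A$ [9, Theorem 3.1], so two sweeps give a dominant cross by Lemma 2.1.

## 4. What the sweeps can compute

In this section $r=2$, $K=1$ and $d=2N+1$, and all indices take the values $0,1,-1$. A word is *full* if it has no zeros. Let $z(x)$ count the zeros of $x$. The tensor
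$$
B(x)=1+4^{z(x)}
$$
is positive and has canonical rank two.

Let $F,G:\{-1,1\}^N\to\{-1,1\}^N$ be any maps such that $F_j$ depends only on the arguments $1,\dots,j$, and $G_j$ only on the arguments $j,\dots,N$. We say that $F$ has *$S$ states* if $F_j(b)=\omega_j(s_j)$, where $s_0$ is fixed and $s_j=\delta_j(s_{j-1},b_j)\in[S]$. For $G$, the recursion runs from right to left.

**Theorem 4.1.** *Arbitrarily close to $\mathbf B$ there is a tensor $\mathbf A$ on which every run has the following properties.*

1. *From the second sweep on, $\mathcal J_k=\{0^{d-k},\,q_{k+1}\cdots q_d\}$ for all $k$ and one full word $q_2\cdots q_d$.*
2. *Whenever the right sets have this form, a forward and a backward sweep are uniquely determined, and they replace $b=(q_2,q_4,\dots,q_{2N})$ by $G(F(b))$.*
3. *The run reaches a stationary cross if and only if $b$ reaches a fixed point of $G\circ F$.*

*These properties persist in a neighborhood of $\mathbf A$. If $F$ and $G$ have $S$ states, the TT ranks of $\mathbf A$ are at most $4S+7$.*

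**Proof.** For full words $p=p_1\cdots p_k$ and $q=q_{k+1}\cdots q_d$, with $1\le k<d$, put
$$
\varphi_k(p)=(f_k-p_{k-1})p_k,\qquad \psi_k(q)=(g_k-q_{k+2})q_{k+1}.
$$
Here $p_0=q_{d+1}=0$, and
$$
\begin{aligned}
f_{2j-1}&=0,& f_{2j}&=2F_j(p_1,p_3,\dots,p_{2j-1}),\\
g_{2j}&=0,& g_{2j-1}&=2G_j(q_{2j+1},q_{2j+3},\dots,q_d).
\end{aligned}
$$
Let $\Phi(x)=\sum_{k<d}x_kx_{k+1}$. For full $x,p,q$, define
$$
E(x)=\frac{\Phi(x)}{1+4^d},\qquad E(p0^{d-k})=-\frac{\varphi_k(p)}{1+4^k},\qquad E(0^kq)=-\frac{\psi_k(q)}{1+4^{d-k}}.
$$
Let $E$ vanish elsewhere, so that $|E|\le1$ everywhere. Take $\mathbf A=\mathbf B+\varepsilon\mathbf E$ with $0<\varepsilon\le4^{-d-1}$.

For any $p\ne0^k$ and any $q$, we have $B(0^kq)-2B(pq)\ge1$. Hence $A(0^kq)>2A(pq)>0$. The row $0^k$ is therefore not a combination of two other rows with coefficients bounded by 1. By induction on $k$, every forward sweep puts $0^k$ in $\mathcal I_k$. Likewise, every backward sweep puts $0^{d-k}$ in $\mathcal J_k$.

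For arbitrary words $p,q$ at bond $k$, consider
$$
\Delta(p,q)=A(0^d)A(pq)-A(p0^{d-k})A(0^kq).
$$
Expanding the products gives
$$
\bigl|\Delta(p,q)-(4^k-4^{z(p)})(4^{d-k}-4^{z(q)})\bigr|\le3\varepsilon(1+4^d)+\varepsilon^2<1 .
$$
So $\Delta>0$ when neither word is zero. If one word is fixed and nonzero, a full choice of the other beats every choice that is not full, since the main terms differ by at least 9.

With rows $\{0^k,p\}$ and columns $\{0^{d-k},q\}$, the coefficient of row $p$ in the expansion of row $p'$ is $\Delta(p',q)/\Delta(p,q)$. Dominance thus forces $p$ to maximize $\Delta$ among the candidates, and the same holds for columns. By induction along the sweep, a backward sweep selects full columns. This proves property 1. In the same way, a forward sweep from such columns selects full rows.

For full words,
$$
\Delta(p,q)=(4^k-1)(4^{d-k}-1)+\varepsilon\bigl(\Phi(pq)+\varphi_k(p)+\psi_k(q)\bigr)+\rho,\qquad|\rho|\le\varepsilon^2.
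$$
The part of the bracket that depends on $p_k$ is $p_k(q_{k+1}+f_k)$. The part that depends on $q_{k+1}$ is $q_{k+1}(p_k+g_k)$. Both are odd integers, so $\rho$ cannot affect the choices
$$
p_k=\operatorname{sign}(q_{k+1}+f_k),\qquad q_{k+1}=\operatorname{sign}(p_k+g_k).
$$
The forward sweep therefore sets $p_{2j-1}=b_j$ and $p_{2j}=F_j(b)$. The backward sweep sets $q_{2j+1}=F_j(b)$ and $q_{2j}=G_j(F(b))$. This proves property 2.

The cross after these two sweeps is determined by $b$, so a fixed point gives a stationary cross. Conversely, a stationary cross gives a constant run, to which properties 1 and 2 apply. This proves property 3. All comparisons were strict, so they persist near $\mathbf A$.

It remains to bound the rank at bond $k$. The tensor $\mathbf B$ contributes 2. The part containing $\Phi$ contributes at most 3, since $\Phi(pq)=\Phi(p)+p_kq_{k+1}+\Phi(q)$. The terms $\varphi_l$ with $l\le k$ occupy a single column. In the terms with $l>k$, a nonzero row is determined by $p_k$ and the state of $F$, so they contribute at most $2S$. The terms $\psi_l$ are symmetric. The total is at most $4S+7$. □

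This decomposition also gives the carriages. Each summand is evaluated by reading the word with a finite memory, or by accumulating $\Phi$. For $\varepsilon=4^{-d-1}$, the carriage entries are rational numbers with $O(d)$ bits.

**Corollary 4.1.** *For every odd $d\ge3$, there is a positive $3\times\dots\times3$ tensor of TT ranks at most 23 on which every run with $r=2$ and $K=1$ eventually has least period $2^{(d-1)/2}$ pairs of sweeps.*

**Proof.** Let $F$ add one modulo $2^N$, with the least significant digit first, and let $G$ be the identity. The carry and the last output digit require four states. □

**Corollary 4.2.** *There is a sequence of tensor trains of mode size 3 and uniformly bounded ranks, computable in time polynomial in $d$, for which the following problem is PSPACE-complete: given initial sets of the form in property 1, does the run with $r=2$ and $K=1$ reach a stationary cross?*

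**Proof.** There is a fixed deterministic linear bounded automaton whose acceptance problem is PSPACE-complete [3]. Modify it so that an accepting configuration stays unchanged, while any other computation moves the head forever. Encode a configuration by $L$ cells of $c$ bits, so that the new content of a cell depends only on that cell and its two neighbors.

Append two blank cells and put $N=c(L+2)$. Let $F$ output two blank cells followed by the next configuration. Because of this delay, each output bit depends only on bits already read. Let $G$ shift its argument two cells to the left and append two blank cells. Both maps have a number of states independent of $L$, and $G\circ F$ performs one step of the automaton. Hardness follows from Theorem 4.1. Membership in PSPACE follows by iterating $G\circ F$ at most $2^N$ times. □

## 5. How large a tolerance is sufficient

Let $K(r,d)$ be the infimum of those $K\ge1$ for which every $d$-dimensional tensor with $n_1,n_d\ge r$ has a $K$-dominant cross of rank $r$. The mode sizes are otherwise unrestricted.

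**Theorem 5.1.** *The number $K(r,d)$ is finite for all $r$ and $d\ge2$. Moreover, $K(2,d)\le2d-2$.*

**Proof.** By Lemma 2.2, we may assume that all minors of all unfoldings are nonzero. Start with the prefixes and suffixes of the position $x^*$ of an entry of largest modulus. We enlarge these sets, keeping them nested, with $|\mathcal I_k|=|\mathcal J_k|\le r$.

A bond is *complete* when its sets have $r$ elements. The bonds $0$ and $d$ also count as complete. For a bond $k$, let $a<k<b$ be the nearest complete bonds. Call a row of $A_k$ *active* if it begins with a word of $\mathcal I_a$, and a column active if it ends with a word of $\mathcal J_b$. Put
$$
L_k(p)=A(p,\mathcal J_k)\widehat A_k^{-1},\quad R_k(q)=\widehat A_k^{-1}A(\mathcal I_k,q),\quad S_k(pq)=A(pq)-L_k(p)A(\mathcal I_k,q).
$$
We maintain a bound $\Lambda$ on the entries of $L_k(p)$ and $R_k(q)$ for all active $p,q$. Initially $\Lambda=1$. Active sets can only shrink as bonds become complete. When all bonds are complete, the cross is $\Lambda$-dominant.

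Take consecutive complete bonds $a_0,b_0$ with $b_0-a_0\ge2$. For $a_0\le a<b\le b_0$, an *$(a,b)$-word* is an element of $\mathcal I_a\times[n_{a+1}]\times\dots\times[n_b]\times\mathcal J_b$. Let $\tau$ be the largest value of
$$
\min_{a<k<b}|S_k(x)|
$$
over all $(a,b)$-words $x$ with $b-a\ge2$. Let $\sigma_\ell$ be the largest $|S_k(x)|$ over all $(a,b)$-words with $b-a\le\ell$ and all $a<k<b$. Put $\sigma=\sigma_{b_0-a_0}$. An incomplete bond has an unused active row and column, so $\sigma>0$.

If $x=pwq$ is cut at the bonds $k<l$, direct expansion gives
$$
S_k(x)-S_k(pw\mathcal J_l)R_l(q)=S_l(x)-L_k(p)S_l(\mathcal I_kwq).
$$
The additional terms involve $(a,l)$-words and $(k,b)$-words, which have shorter intervals. Every word has a cut with residual at most $\tau$. Hence $\sigma_2\le\tau$ and $\sigma_\ell\le\tau+2r\Lambda\sigma_{\ell-1}$, so that
$$
\sigma\le(1+2r\Lambda)^d\tau .
$$
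In particular, $\tau>0$.

Choose a word attaining $\tau$. At every bond $a<k<b$, add its prefix $p$ to $\mathcal I_k$ and its suffix $q$ to $\mathcal J_k$. These elements are new, since the residuals are nonzero, and nestedness is preserved. An active row $p'$ has the coefficient $y=S_k(p'q)/S_k(pq)$ on the new row and the coefficients $L_k(p')-yL_k(p)$ on the old rows. Columns are treated likewise. Thus $\Lambda$ grows by a factor of at most $1+\sigma/\tau$. There are at most $(r-1)(d-1)$ steps, which proves finiteness.

Now let $r=2$, and normalize $A(x^*)=1$. Each bond is changed once, and until then its coefficients are bounded by 1. It suffices to show that $\sigma\le(2d-3)\tau$.

For an $(a,b)$-word cut at an inner bond $k$, we have $S_k(x)=A(x)-A(x')A(x'')$. Here the $(a,k)$-word $x'$ and the $(k,b)$-word $x''$ are obtained by completing the two parts of $x$ with the letters of $x^*$. Let $\pi(x)$ be the product of the $b-a$ entries obtained by cutting at all inner bonds. Then $|\pi(x)|\le1$ and $\pi(x)=\pi(x')\pi(x'')$. Induction, using a cut with residual at most $\tau$, gives
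$$
|A(x)-\pi(x)|\le(b-a-1)\tau .
$$
Applying this to $x$, $x'$ and $x''$ for an arbitrary cut, we get $|S_k(x)|\le(2(b-a)-3)\tau$. □

In three dimensions, the required tolerance is polynomial in the rank.

**Theorem 5.2.** *There is an absolute constant $C$ such that $(r-1)^{1/3}\le K(r,3)\le r^C$ for all $r\ge2$.*

**Proof.** The lower bound follows from Theorem 3.1. For the upper bound, assume again that all minors are nonzero. We write $\lesssim$ for an inequality up to a fixed power of $r$.

A set of rows *$t$-spans* a matrix if every row is a combination of at most $r$ of them, with coefficients $\lesssim1$ and entrywise error $\lesssim t$. The rows of $W$ are *$t$-independent* if $\|y^\top W\|_\infty\gtrsim t\|y\|_\infty$ for all $y$. The same terms apply to columns.

A *$t$-selection* in a matrix is a square submatrix of order $\rho\le r$ that maximizes $|\det|/t^\rho$, where the empty submatrix has value 1. Exchanging a row or a column shows that its interpolation coefficients are bounded by 1. Deleting a row and a column shows that the entries of its inverse are bounded by $1/t$. If $\rho<r$, adding a row and a column shows that its skeleton approximation has entrywise error at most $t$. If $\rho=r$, it has maximal volume. The error is then at most $(r+1)^2$ times the entrywise distance to the matrices of rank at most $r$ [5].

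Put $\lambda=2r^2$. For a given $t$, let $\mathcal I$ be the rows of a $t$-selection in $A_1$. Let $\mathcal J$ be the columns of a $t/\lambda$-selection in $A(\mathcal I\times[n_2],:)$. Both sets are empty for large $t$, and $|\mathcal I|=r$ for small $t$. Fix $t$ such that one of the sets has $r$ elements, while both sets obtained for $2t$ have fewer.

The selections for $2t$ show that $A_1$ and $A_2$ are within entrywise distance $\lesssim t$ of matrices of rank less than $r$. Consequently $\mathcal I$ $t$-spans $A_1$, and $\mathcal J$ $t$-spans the columns of $A(\mathcal I\times[n_2],:)$. Substituting the row relations into the column relations shows that $\mathcal J$ $t$-spans the columns of all of $A_2$.

We next arrange, keeping these spanning properties, that
$$
\text{the rows of }A(\mathcal I,[n_2]\times\mathcal J)\text{ and the columns of }A(\mathcal I\times[n_2],\mathcal J)\text{ are }t\text{-independent.} \tag{4}
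$$

Suppose first that $|\mathcal J|<r$, so that $|\mathcal I|=r$. The columns in (4) are $t$-independent by their selection. For $\|y\|_\infty=1$, the bound on the inverse for $\mathcal I$ and the error bound for $\mathcal J$ give
$$
\frac tr\le\|y^\top A_1(\mathcal I,:)\|_\infty\le r\,\|y^\top A(\mathcal I,[n_2]\times\mathcal J)\|_\infty+\frac{rt}{\lambda}. \tag{5}
$$
Since $rt/\lambda=t/(2r)$, this proves (4).

If $|\mathcal J|=r$, replace $\mathcal I$ by the rows of a $t/\lambda^2$-selection in $A(\mathcal I,[n_2]\times\mathcal J)$. The new rows are $t$-independent. On these columns they reproduce the discarded rows with coefficients bounded by 1 and error at most $t/\lambda^2$. The transposed argument of (5), with $t/\lambda$ in place of $t$, shows that the columns remain $t$-independent. The new set still $t$-spans $A_1$, because $[n_2]\times\mathcal J$ $t$-spans its columns.

The properties obtained are symmetric in the two ends. We may therefore assume that $|\mathcal I|=r$, and we put $\mathcal I_1=\mathcal I$. Two observations finish the proof.

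First, suppose that a matrix has $\rho\le r$ rows and they are $t$-independent. Its maximum-volume $\rho\times\rho$ submatrix has inverse entries $\lesssim1/t$, because the other columns have coefficients bounded by 1. Second, if $t$-spanning rows meet a column set in such a submatrix, their interpolation coefficients are $\lesssim1$. This follows by multiplying the approximate row relations by the inverse. Both observations also hold after transposition.

Choose a maximum-volume submatrix of order $|\mathcal J|$ in $A(\mathcal I_1\times[n_2],\mathcal J)$. Its row and column coefficients in $A(\mathcal I_1\times[n_2],:)$ are $\lesssim1$. Enlarge it to order $r$ by a maximum-volume submatrix of its Schur complement. By block elimination, the coefficients stay $\lesssim1$. This defines $\mathcal I_2$ and $\mathcal J_2\supset\mathcal J$.

Finally, choose $\mathcal J_1$ by maximal volume in $A(\mathcal I_1,[n_2]\times\mathcal J_2)$. It is 1-dominant. By (4) and the two observations, the coefficients for $\mathcal I_1$ are $\lesssim1$. □

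## 6. Towards a terminating algorithm

The recovery formula of [9, Theorem 3.1] requires only the left sets to be nested. If we ask for no more, the backward sweep can keep the old columns as candidates. To our recollection, the Julia library described in [8] has a related option that reuses earlier pivots, and we claim no novelty for this device.

An *exchange* replaces a selected row or column by a candidate whose coefficient on it exceeds $K$ in modulus. It multiplies the volume by more than $K$.

**Algorithm 2.** TT-cross iteration with retained columns.

**Require:** $\mathbf A$, tolerance $K\ge1$, an initial cross of rank $r$.

1. For $k=1,\dots,d-1$, make row exchanges in $C_k$ until none is possible. Start from the current $\mathcal I_k$ if $\mathcal I_{k-1}$ has not changed, and from any $r$ rows otherwise.
2. For $k=d-1,\dots,1$, start from the current $\mathcal J_k$ and make exchanges with the columns of $D_k$ until none is possible.
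3. Repeat until neither sweep changes a set.

**Theorem 6.1.** *If all $r\times r$ minors of the unfoldings are nonzero, Algorithm 2 terminates. The resulting left sets are nested, and the entries of all $C_k\widehat A_k^{-1}$ and $\widehat A_k^{-1}D_k$ are bounded by $K$.*

**Proof.** Order the vectors $(|\det\widehat A_1|,\dots,|\det\widehat A_{d-1}|)$ lexicographically. In a forward sweep, the first set to change is changed by exchanges only. Its volume increases, and the earlier volumes stay the same. In a backward sweep no volume decreases, and every change increases one. So each sweep that changes a set increases the vector, which takes finitely many values. The bounds are the condition that no exchange is possible. □

## 7. Conclusions and future work

A stationary TT-cross combines left nestedness, right nestedness and dominance. For almost every tensor any two of these can be had, by Theorem 6.1 and its mirror image. For $r\ge2$ and a small tolerance, all three can be impossible. This happens on open sets of three-dimensional tensors, and with probability tending to one for the Gaussian trains of Theorem 3.2. A convergence theorem for the fixed-rank iteration must therefore restrict the tensor, enlarge the tolerance, or change the sweeps.

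Several questions remain. We have not found the exponent of $r$ in $K(r,3)$, and we do not know whether $K(r,d)$ grows with $d$ for fixed $r$. The results of Section 5 show that a dominant cross exists, but not that Algorithm 1 finds it. The constant $p$ in Theorem 3.2 comes from compactness and may be very small, so the frequency of cycles at moderate $d$ is still to be determined. Finally, variants that adapt the ranks or add random pivots need a separate analysis.
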